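# Power-law eigenspectra from low-dimensional latents: an elementary proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmutz et al. showed that a ring network of step-function neurons has, in the large-network limit, two-dimensional latent dynamics and a power-law correlation eigenspectrum. Their derivation passes through an integral operator and a limit theorem for random kernel matrices. We give a self-contained proof that obtains the spectrum without either. Once the ring is folded in half and the neurons are sorted, the correlation matrix is close to a deterministic matrix whose eigenvalues follow from a geometric sum. The argument strengthens the convergence of the spectrum from $\ell_2$ to $\ell_1$ and corrects an index in the eigenvalue formula. By a separate argument, we prove the conjecture made in the same paper. For Gaussian weights, latents uniform on the sphere in $\mathbb R^d$ with $d\ge2$, and activation $\max(0,x+c)^p$ with $p\ge0$ and $c\in\mathbb R$, the kernel eigenvalues decay with exponent $1+(2p+1)/(d-1)$.

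## 1 Introduction

Population activity in cortex is often described by a handful of latent variables [1], yet its covariance eigenvalues can decay as slowly as a power law [2]. Schmutz, Haydaroglu, Wang, Feng, Carandini and Harris [3] reconciled these observations in a recurrent neural network (RNN) that can be solved exactly. To obtain its spectrum, they compute the pairwise correlations, invoke random matrix theory [4] to replace the correlation matrix by an integral operator, and diagonalize that operator. How much of this machinery does the power law require?

Here, we show that finite matrices suffice. On the limit cycle, neurons switch one at a time, and after half a period each neuron is in the opposite state. For evenly spaced neurons, this motion is a cyclic shift with one sign change, and the power law can be read off the eigenvalues of the shift. Sorting reduces random positions to evenly spaced ones.

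Ref. [3] has no numbered theorem. We take its main theorem to be the solution of the RNN (its Sec. 2, Eqs. (4)–(8)), which we state and prove in full in Sec. 2. We then prove its Conjecture 1, which concerns general latent dimensions and rectified power activations (Sec. 3). Appendix B gives a short proof of its auxiliary proposition on Gaussian networks.

## 2 Elementary Solution of the RNN Model

Let $\theta_1,\theta_2,\dots$ be independent uniform angles on $[0,2\pi)$, and write $|\theta-\theta'|\in[0,\pi]$ for the distance along the circle. With $\Theta:=\mathbf 1_{[0,\infty)}$, the model of [3] is

$$
\dot x_j=-x_j+\frac JN\sum_{l=1}^N\cos(\theta_j-\theta_l-\Delta)\,\Theta(x_l),\qquad J=\pi\sqrt2,\quad \Delta=\frac\pi4. \tag{1}
$$

The $x_j$ are the pre-activations and the $\Theta(x_j)$ are the post-activations. We identify the latent plane with $\mathbb C$.

**Theorem 1.** *For almost every draw of the angles, the following hold.*

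*(i) For $N\ge2$, the plane of states $x_j=\operatorname{Re}(\kappa e^{-i\theta_j})$, $\kappa\in\mathbb C$, is invariant, and the distance from any solution to this plane decays as $e^{-t}$. On the plane, Eq. (1) is a closed equation for $\kappa$. As $N\to\infty$, its vector field converges at every $\kappa\neq0$ to that of*

$$
\dot\kappa=-\kappa+(1+i)\frac{\kappa}{|\kappa|}. \tag{2}
$$

*(ii) The unit circle is a stable limit cycle of Eq. (2) and attracts every solution with $\kappa(0)\neq0$.*

*(iii) Along any such solution, the long-time correlation between the post-activations of neurons $j$ and $l$ is*

$$
C_{jl}=1-\frac2\pi|\theta_j-\theta_l|. \tag{3}
$$

*(iv) Let $\lambda^{(M)}_1\ge\lambda^{(M)}_2\ge\cdots$ be the eigenvalues of $\mathbf C=(C_{jl})_{j,l\le M}$, padded with zeros. As $M\to\infty$, the sequence $(\lambda_n^{(M)}/M)_n$ converges in $\ell_1$, and hence in $\ell_2$, to*

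$$
\lambda_{2m-1}=\lambda_{2m}=\frac{4}{\pi^2(2m-1)^2},\qquad m\ge1. \tag{4}
$$

*These are also the nonzero eigenvalues of the integral operator with kernel (3) on $L^2(\mathrm d\theta/2\pi)$.*

In the version of [3] that we used, Eq. (8) has $m^2$ in place of $(2m-1)^2$. This is an indexing slip: the printed values sum to $4/3$, whereas the trace is $1$. The display preceding it in [3] agrees with Eq. (4), and the decay exponent $\alpha=2$ is unaffected.

The proof uses two textbook facts.

- **Glivenko–Cantelli theorem.** The empirical distribution function of an i.i.d. sample converges uniformly to the true one, almost surely.
- **Weyl's inequality.** The $n$-th largest eigenvalues of two real symmetric matrices differ by at most the operator norm of their difference.

### 2.1 The latent variable rotates on the unit circle

Since $Je^{i\Delta}=\pi(1+i)$, the recurrent input to neuron $j$ is $\operatorname{Re}(Fe^{-i\theta_j})$, where

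$$
F:=\frac{\pi(1+i)}N\sum_{l=1}^Ne^{i\theta_l}\,\Theta(x_l).
$$

The input vector therefore lies in the plane. The component of $\mathbf x$ orthogonal to the plane obeys $\dot{\mathbf x}^\perp=-\mathbf x^\perp$, and on the plane $\dot\kappa=-\kappa+F$.

For $\kappa=re^{i\vartheta}\ne0$, the active neurons are those in the half-circle centered at $\vartheta$. The angles are equidistributed by Glivenko–Cantelli, so

$$
F\longrightarrow\frac{1+i}2\int_{\vartheta-\pi/2}^{\vartheta+\pi/2}e^{i\theta}\,\mathrm d\theta=(1+i)e^{i\vartheta}.
$$

This proves (i). In polar coordinates, Eq. (2) reads $\dot r=1-r$ and $\dot\vartheta=1/r$. Hence $r(t)=1+(r(0)-1)e^{-t}$ and $\dot\vartheta\to1$, which proves (ii).

Because $\dot\vartheta\to1$, the long-time average of a bounded function of $\vartheta$ is its average over the circle. The standardized post-activation $2\Theta(x_j)-1$ equals $+1$ when $\vartheta$ is in the half-circle centered at $\theta_j$, and $-1$ otherwise, so it has mean $0$ and variance $1$. Two such signs disagree on two arcs of length $|\theta_j-\theta_l|$, that is, for a fraction $|\theta_j-\theta_l|/\pi$ of the time. This proves (iii).

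### 2.2 A signed shift produces the power law

**Fold and sort.** Moving a neuron to its antipode multiplies its row and its column of $\mathbf C$ by $-1$. Neither this operation nor relabeling changes the spectrum. We may therefore reduce the $M$ angles modulo $\pi$ and sort them as $\pi u_1<\dots<\pi u_M$. The $u_j$ form a sorted uniform sample of $[0,1)$, so Glivenko–Cantelli gives

$$
\delta_M:=\max_j|u_j-j/M|\longrightarrow0.
$$

Now $C_{jl}=1-2|u_j-u_l|$ is within $4\delta_M$ of

$$
C^\circ_{jl}:=1-2|j-l|/M.
$$

Consequently, $(\mathbf C-\mathbf C^\circ)/M$ has operator norm at most $4\delta_M$.

**Sum a geometric series.** Let $\mathbf R(y_1,\dots,y_M):=(-y_M,y_1,\dots,y_{M-1})$. This matrix is orthogonal, it satisfies $\mathbf R^M=-\mathbf I$, and its eigenvalues are the $M$ roots of $\omega^M=-1$. Put

$$
\mathbf S:=\mathbf I+\mathbf R+\dots+\mathbf R^{M-1}=2(\mathbf I-\mathbf R)^{-1}.
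$$

The entries of $\mathbf S$ are $+1$ on and below the diagonal and $-1$ above it. Columns $j$ and $l$ disagree in $|j-l|$ places, so $\mathbf S^{\mathrm T}\mathbf S=M\mathbf C^\circ$. Since $\mathbf R$ is unitarily diagonalizable, the eigenvalues of $\mathbf C^\circ/M$ are $4/(M|1-\omega|)^2$. In decreasing order, they are

$$
\lambda^\circ_n=\Big(M\sin\frac{\pi k_n}{2M}\Big)^{-2},\qquad n\le M,\qquad (k_n)=(1,1,3,3,5,5,\dots). \tag{5}
$$

**Compare.** On $(0,\pi/2]$ we have $y^{-2}\le\sin^{-2}y\le1+y^{-2}$. Thus $0\le\lambda_n^\circ-\lambda_n\le M^{-2}$, and Weyl's inequality gives

$$
\big|\lambda_n^{(M)}/M-\lambda_n\big|\le4\delta_M+M^{-2},\qquad n\le M. \tag{6}
$$

Both $\mathbf C/M$ and $\mathbf C^\circ/M$ are positive semidefinite with trace $1$. Summing the bound on $\lambda^\circ_n-\lambda_n$ shows that $\sum_n\lambda_n=1$ as well. Therefore

$$
\sum_n\big|\lambda_n^{(M)}/M-\lambda_n\big|=2\sum_n\max\big(0,\lambda_n-\lambda_n^{(M)}/M\big)\longrightarrow0,
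$$

because the $n$-th summand on the right tends to zero and is at most $\lambda_n$. This proves the convergence in (iv).

The integral operator has played no role so far, and it only remains to identify its eigenvalues. By the proof of (iii), it is the square of convolution with $\operatorname{sign}\cos\theta$. The $k$-th Fourier coefficient of this square wave has modulus $2/(\pi|k|)$ for odd $k\in\mathbb Z$ and vanishes for even $k$. Squaring gives Eq. (4). ∎

In summary, each feature of the spectrum is visible in the identity $\mathbf S=2(\mathbf I-\mathbf R)^{-1}$. The exponent is $2$ because the activity matrix $\mathbf S$ inverts a first difference. The eigenvalues are paired by complex conjugation, and only odd integers occur because $\mathbf R^M=-\mathbf I$.

## 3 The conjectured exponent holds for every rectified power activation

We now turn to the feedforward setting of [3, Sec. 3]. Let $\phi(x):=\max(0,x+c)^p$, read as $\Theta(x+c)$ when $p=0$, and define

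$$
K(\mathbf z,\mathbf z'):=\mathbb E_{\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_d)}\big[\phi(\boldsymbol\xi\cdot\mathbf z)\,\phi(\boldsymbol\xi\cdot\mathbf z')\big],\qquad \mathbf z,\mathbf z'\in\mathbb S^{d-1}.
$$

Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of the associated integral operator for the uniform probability measure on the sphere. Set

$$
\alpha:=1+\frac{2p+1}{d-1},\qquad A:=\frac{2^{d+p-3}}{\pi^2}\,\Gamma\big(\tfrac d2\big)\,\Gamma\big(p+\tfrac d2\big)\,\Gamma(p+1)^2 .
$$

**Theorem 2** (Conjecture 1 of [3], with its constant). *For all real $p\ge0$, all $c\in\mathbb R$ and all integers $d\ge2$,*

$$
\lim_{n\to\infty}n^\alpha\nu_n=\left(\frac{L_0^{1/\alpha}+L_1^{1/\alpha}}{(d-1)!}\right)^{\alpha}\in(0,\infty),\qquad
L_j:=\begin{cases}Ae^{-c^2/2},&c\neq0,\\ A\big(1-(-1)^j\cos p\pi\big),&c=0.\end{cases}
$$

The operator acts on the spherical harmonics of degree $k$ as a scalar $\eta_k$. The proof rests on an exact formula for this scalar, derived in Appendix A.

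**Proposition 1.** *Let $k>p+\frac12$, and put $a:=k-p-\frac12$, $b:=k+\frac{d-1}2$ and $s:=p+\frac d2$. Take independent variables $X\sim\mathcal N(0,1)$, $G\sim\mathrm{Gamma}(a,1)$ and $B\sim\mathrm{Beta}(s,b)$. With $Y:=\sqrt{2G/B}$ and $V:=\sqrt{X^2+Y^2}$,*

$$
\eta_k=A\,\frac{\Gamma(a)}{\Gamma(a+d+2p)}\;\mathbb E\left[\frac YV\Big(\cos(cX)-(-1)^k\cos(cV-p\pi)\Big)\right]. \tag{7}
$$

*Proof of Theorem 2.* Let $k\to\infty$. The ratio of Gamma functions in Eq. (7) is asymptotic to $k^{-d-2p}$. In probability, $Y\ge\sqrt{2G}\to\infty$ and $0\le V-Y\le X^2/(2Y)\to0$. The integrand is bounded, so the expectation equals

$$
e^{-c^2/2}-(-1)^k\,\mathbb E\cos(cY-p\pi)+o(1).
$$

For $c=0$, the remaining expectation is $\cos p\pi$.

For $c\neq0$, it tends to zero. Indeed, the density of $kB$ on $(0,k)$ is

$$
\frac{\Gamma(s+b)}{k^s\,\Gamma(b)\,\Gamma(s)}\,h^{s-1}(1-h/k)^{b-1}.
$$

It converges pointwise to the density of $H\sim\mathrm{Gamma}(s,1)$, and hence in $L^1$ by Scheffé's lemma. Let $\chi$ be the characteristic function of $H^{-1/2}$. Since $Y=\sqrt{2kG}\,(kB)^{-1/2}$, with $G$ independent of $B$,

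$$
\mathbb E\,e^{icY}=\mathbb E\,\chi\big(c\sqrt{2kG}\big)+o(1).
$$

This tends to zero because $\chi$ is bounded and vanishes at infinity, by the Riemann–Lebesgue lemma. For every $c$, we conclude that

$$
k^{d+2p}\,\eta_k\longrightarrow L_j\qquad\text{along }k\equiv j\pmod 2 .
$$

It remains to rank the eigenvalues. Fix $\varepsilon>0$. For all sufficiently large $k$ of parity $j$ and all $\tau>0$, the inequality $\eta_k>\tau$ holds if $k^{d+2p}<(L_j-\varepsilon)/\tau$ and fails if $k^{d+2p}>(L_j+\varepsilon)/\tau$. The harmonics of one parity and of degree at most $q$ have total dimension asymptotic to $q^{d-1}/(d-1)!$. Since $\alpha=(d+2p)/(d-1)$, the number $n(\tau)$ of eigenvalues above $\tau$ satisfies

$$
\tau^{1/\alpha}\,n(\tau)\xrightarrow[\tau\to0]{}D:=\frac{L_0^{1/\alpha}+L_1^{1/\alpha}}{(d-1)!}.
$$

Here $D>0$ because $L_0+L_1=2Ae^{-c^2/2}$. Finally, $\nu_m>\tau$ exactly when $n(\tau)\ge m$. Taking $\tau=ym^{-\alpha}$ with $y$ on either side of $D^\alpha$ shows that $m^\alpha\nu_m\to D^\alpha$. ∎

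## 4 Technical Contributions and Relation to Previous Works

**Latent dynamics and correlations.** The model and the substance of Theorem 1 are due to Schmutz et al. [3], who build on the theory of low-rank RNNs [5, 6]. Our proof of (i) and (ii) is their calculation, shortened by complex notation. For (iii), we replace their case-by-case integration by the classical count of sign disagreements, familiar from random hyperplane rounding [7]. The resulting kernel is an affine function of the arc-cosine kernel of order zero [8].

**Spectrum of the ring model.** The main simplification is in (iv). The only earlier derivation we know for this model is that of [3], which relies on the spectral approximation of integral operators by random matrices [4]. Section 2.2 proves the required convergence directly and finds the limit in the same step. Its individual tools are known. Sorting sample points is used to compare kernel matrices with limiting operators in the graphon literature [9, 10]. The signed shift generates the skew-circulant matrices [11]. The sine inequality comes from the elementary evaluation of $\sum n^{-2}$, and the passage to $\ell_1$ is Scheffé's argument. Our contribution is to fold the ring so that these tools reduce the problem to Eq. (5).

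**Spectra of random feature kernels.** Bach [12] obtained the decay of $\eta_k$ for integer $p$ and $c=0$. Bietti and Bach [13] deduce decay rates from expansions of the kernel at $\pm1$ with a non-integer exponent. Velikanov and Yarotsky [14] study tangent kernels of real powers of the ReLU through their diagonal singularity, with half-integer powers as an exception. Holzmüller and Schölpple [15] treat activations that are smooth up to the origin from both sides, and conjecture an extension to singularities located elsewhere. We are not aware of an earlier proof of Theorem 2 for all $p$ and $c$. Equation (7) avoids endpoint expansions and treats all powers alike. It starts from the Fourier representation of Gaussian expectations that underlies Price's theorem [16].

## 5 Discussion

**Finite samples.** Equation (6) bounds the error in every eigenvalue, up to $M^{-2}$, by how far the recorded neurons are from being evenly spaced. It holds for any configuration of angles. In Sec. 2.2, randomness serves only to ensure that $\delta_M\to0$.

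**Role of the bias.** Theorem 2 explains why the simulations in [3] show the same slope for different biases. The bias enters only the prefactor, which is proportional to $e^{-c^2/2}$ for $c\ne0$.

**Limitations.** Theorem 1 takes limits in the same order as [3]: first the network size, at the level of the vector field, then the recording time, then the number of recorded neurons. We make no claim about other orders. Folding uses the antipodal symmetry of the unbiased step function, which is why Theorem 2 needs a separate argument. We do not address the informal remarks in [3] on Poisson neurons or on activations other than rectified powers.

# Appendix

## A Derivation of the eigenvalue formula Eq. (7)

We use the following standard facts [17, Ch. 2]. For $d\ge2$, the space $L^2(\mathbb S^{d-1})$ is the orthogonal sum of the spaces of spherical harmonics of degree $k\ge0$, whose dimensions are asymptotic to $2k^{d-2}/(d-2)!$. A continuous kernel $f(\mathbf z\cdot\mathbf z')$ acts on the $k$-th space as a scalar $\eta_k[f]$. For $f\in C^k[-1,1]$, the Funk–Hecke and Rodrigues formulas give

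$$
\eta_k[f]=\rho_k\int_{-1}^1f^{(k)}(t)\,(1-t^2)^{b-1}\,\mathrm dt,\qquad \rho_k:=\frac{\Gamma(d/2)}{2^k\sqrt\pi\,\Gamma(b)},\qquad b=k+\frac{d-1}2. \tag{8}
$$

**A change of variables.** On $\mathbb R^2\times(-1,1)$, consider the weight

$$
w(u,v,t):=|uv|^{k-p-1}\,e^{-(u^2+v^2)/2+uvt}\,(1-t^2)^{b-1}.
$$

It is invariant under $(u,v,t)\mapsto(-u,-v,t)$ and $(u,v,t)\mapsto(u,-v,-t)$. On the region $u,v>0$, set

$$
x=u-v,\qquad g=uv(1-t),\qquad \beta=(1-t)/2.
$$

This is a bijection onto $\mathbb R\times(0,\infty)\times(0,1)$, with $\mathrm dx\,\mathrm dg\,\mathrm d\beta=\beta(u+v)\,\mathrm du\,\mathrm dv\,\mathrm dt$. Using $uv=g/(2\beta)$ and $b-a=s$, we find

$$
w\,\mathrm du\,\mathrm dv\,\mathrm dt=2^{2b-a-2}\,\frac{2\sqrt{uv}}{u+v}\;\big(e^{-x^2/2}\,\mathrm dx\big)\big(g^{a-1}e^{-g}\,\mathrm dg\big)\big(\beta^{s-1}(1-\beta)^{b-1}\,\mathrm d\beta\big). \tag{9}
$$

Up to normalization, the last three factors are the laws of $X$, $G$ and $B$. In these variables, $2\sqrt{uv}$ is $Y$ and $u+v$ is $V$. Since $Y\le V$ and $a>0$, the weight $w$ is integrable.

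**Fourier representation.** For $0<\varepsilon\le1$, let $\phi_\varepsilon$ be the convolution of $\phi(x)e^{-\varepsilon(x+c)}$ with the $\mathcal N(0,\varepsilon^2)$ density. Euler's Gamma integral gives

$$
\hat\phi_\varepsilon(u):=\int\phi_\varepsilon(x)e^{-iux}\,\mathrm dx=\Gamma(p+1)\,\frac{e^{icu-\varepsilon^2u^2/2}}{(\varepsilon+iu)^{p+1}}.
$$

Write $f_\varepsilon(\mathbf z\cdot\mathbf z')$ for the kernel $K$ with $\phi$ replaced by $\phi_\varepsilon$. By Fourier inversion and the Gaussian characteristic function,

$$
f_\varepsilon(t)=\frac1{4\pi^2}\iint\hat\phi_\varepsilon(u)\,\overline{\hat\phi_\varepsilon(v)}\;e^{-(u^2+v^2)/2+uvt}\,\mathrm du\,\mathrm dv .
$$

The exponent is nonpositive for $|t|\le1$, and $\hat\phi_\varepsilon$ decays rapidly. We may therefore differentiate under the integral, and Eq. (8) becomes

$$
\eta_k[f_\varepsilon]=\frac{\rho_k}{4\pi^2}\iiint\hat\phi_\varepsilon(u)\,\overline{\hat\phi_\varepsilon(v)}\,(uv)^k\,e^{-(u^2+v^2)/2+uvt}\,(1-t^2)^{b-1}\,\mathrm du\,\mathrm dv\,\mathrm dt. \tag{10}
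$$

**Removing the regularization.** As $\varepsilon\to0$, we have $\phi_\varepsilon(x)\to\phi(x)$ for $x\ne-c$, and $|\phi_\varepsilon(x)|\le\text{const}\cdot(1+|x|)^p$ uniformly in $\varepsilon$. Hence $\phi_\varepsilon\to\phi$ in $L^2(\mathcal N(0,1))$. By Cauchy–Schwarz, the kernels converge uniformly to $K$, so $\eta_k[f_\varepsilon]\to\eta_k$.

The integrand in Eq. (10) is dominated by $\Gamma(p+1)^2\,w$. For $u\neq0$,

$$
\hat\phi_\varepsilon(u)\longrightarrow\Gamma(p+1)\,|u|^{-p-1}e^{i\gamma(u)},\qquad \gamma(u):=cu-\tfrac\pi2(p+1)\operatorname{sign}u .
$$

We pass to the limit and use the symmetries of $w$ to map the four quadrants of the $(u,v)$-plane onto the positive one. Since $\gamma$ is odd, the four phase factors add up to

$$
2\cos\big(\gamma(u)-\gamma(v)\big)+2(-1)^k\cos\big(\gamma(u)+\gamma(v)\big).
$$

Therefore

$$
\eta_k=\frac{\rho_k\,\Gamma(p+1)^2}{2\pi^2}\iiint_{u,v>0}\Big[\cos\big(c(u-v)\big)-(-1)^k\cos\big(c(u+v)-p\pi\big)\Big]\,w\,\mathrm du\,\mathrm dv\,\mathrm dt .
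$$

By Eq. (9), this is the expectation in Eq. (7) multiplied by

$$
\frac{\rho_k\,\Gamma(p+1)^2}{2\pi^2}\;2^{2b-a-2}\,\sqrt{2\pi}\;\Gamma(a)\,\frac{\Gamma(s)\Gamma(b)}{\Gamma(s+b)}=A\,\frac{\Gamma(a)}{\Gamma(a+d+2p)},
$$

where we used $2b-a-2=k+d+p-\frac52$ and $s+b=a+d+2p$. ∎

## B Latent dynamics of Gaussian low-rank RNNs

Proposition 1 of [3] evaluates, for three activation functions, the gain $h(r):=\mathbb E[Z\phi(rZ)]$ in the latent equation $\dot{\boldsymbol\kappa}=-\boldsymbol\kappa+h(r)\,\mathbf M\boldsymbol\kappa/r$. Here $Z\sim\mathcal N(0,1)$, $r=\|\boldsymbol\kappa\|>0$, and $\mathbf M$ is a fixed matrix. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

For the ReLU $\phi(x)=\max(0,x+c)$, Gaussian integration by parts gives

$$
h(r)=r\,\mathbb P(rZ+c>0)=r\,\Phi(c/r).
$$

The step function and the Gaussian distribution function are the cases $\sigma=0$ and $\sigma>0$ of $\phi(x)=\mathbb P(\mu+\sigma Z'\le x)$, where $Z'$ is an independent standard normal variable. Put $\tau:=\sqrt{r^2+\sigma^2}$ and $U:=(rZ-\sigma Z')/\tau$. Then $U$ is standard normal and $\mathbb E[Z\mid U]=rU/\tau$, so

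$$
h(r)=\frac r\tau\,\mathbb E\big[U\,\mathbf 1_{\{U\ge\mu/\tau\}}\big]=\frac r\tau\,\varphi(\mu/\tau).
$$

This recovers the three formulas of [3], except that the third one is printed there without the factor $r$. That factor is needed for the formula to reduce to the step-function case at $\sigma=0$.
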